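# Convergence rates for convolutional functional autoregressions with unit or explosive roots

Claude

*Autonomous unpublished manuscript*

## Abstract

In an unrestricted autoregression, unit or explosive roots speed up estimation only along the nonstationary directions. We show that in the convolutional functional autoregressive model of Liu, Xiao and Chen (2016) they can speed up estimation of the entire convolution function. We consider the first-order model with Ornstein–Uhlenbeck noise, $T$ fully observed curves, a convolution function of integer Sobolev smoothness $\zeta\ge1$, and explosive eigenvalues that are simple. If the nonstationary subspace is a single eigenspace, as for an I(1) process with any number of common trends, the local minimax $L_2$ rate is $T^{-\zeta/(2\zeta+1)}$. Two distinct simple unit roots, or a double root producing I(2) behavior, give $T^{-2\zeta/(2\zeta+1)}$ under an explicit regularity condition. This is faster than $T^{-1/2}$. For an open dense set of convolution functions with at least two explosive eigenvalues, the rate is $|\lambda_2|^{-2\zeta T/(2\zeta+1)}$, where $\lambda_2$ is the eigenvalue of second largest modulus. One estimator, which uses only $\zeta$, attains all these rates.

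*Keywords:* Functional time series; Unit roots; Explosive autoregression; Superconsistency; Minimax rate

## 1. Introduction

Curves recorded over time, such as yield curves and implied volatility curves, are often described by the functional autoregressive (FAR) model of Bosq (2000). For stationary processes, estimating the autoregressive operator is an ill-posed inverse problem; see Mas (2007), Caponera and Panaretos (2022) and Mas and Roche (2026). Liu, Xiao and Chen (2016) proposed the convolutional functional autoregressive (CFAR) model, whose first-order version is

$$X_t(s)=\int_0^1\phi(s-u)X_{t-1}(u)\,du+\varepsilon_t(s),\qquad s\in[0,1]. \tag{1}$$

They estimated $\phi$ by splines and obtained pointwise rates of at best $T^{-5/12}$. Their theory assumes stationarity. However, the first process they plot, with $\phi\equiv1$, has a unit root, and they difference their volatility data because it appears nonstationary.

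Nonstationary vector autoregressions are well understood (Anderson, 1959; Chan and Wei, 1988; Sims et al., 1990). The coefficient matrix is estimated very accurately along the nonstationary directions, and at the rate $T^{-1/2}$ along the others. Zheng and Cheng (2021) allowed linear restrictions. Their fast regime is governed by the smallest singular value of the coefficient matrix, whereas the singular values of a compact operator tend to zero. For functional data, Chang et al. (2016) studied unit roots, Hu and Park (2016) estimated a general operator in the I(1) case, and Beare and Seo (2020) and Franchi and Paruolo (2020) gave representation theorems.

Model (1) raises a question that does not arise for a general operator. Its nonstationary subspace is finite-dimensional, but the same function $\phi$ governs the dynamics inside and outside that subspace. Can finitely many nonstationary directions speed up the estimation of all of $\phi$?

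We find that one eigenspace never does, whatever its dimension, while two directions can. The main cases are listed below, for Ornstein–Uhlenbeck noise, fully observed curves and $\phi$ of integer Sobolev smoothness $\zeta\ge 1$. "Regular" is defined in Section 2.

| Eigenvalues of modulus at least one | Local minimax $L_2$ rate |
|---|---|
| One semisimple unit root, or one simple explosive root | $T^{-\zeta/(2\zeta+1)}$ |
| Several semisimple unit roots, or one real double unit root of I(2) type, with a regular nonstationary subspace | $T^{-2\zeta/(2\zeta+1)}$ |
| At least two explosive roots, with $\phi$ in an open dense set | $\lvert\lambda_2\rvert^{-2\zeta T/(2\zeta+1)}$ |

In the last two cases the whole operator, including its stationary part, is estimated faster than $T^{-1/2}$ without a parametric assumption on $\phi$. We know of no earlier result of this kind for functional autoregression.

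There are three contributions. First, we construct an estimator that needs no knowledge of the roots, and bound its error whenever the explosive eigenvalues are simple. Second, we prove a matching lower bound under a further condition, which covers all processes whose nonstationary eigenvalues are semisimple unit roots. Third, we show that the exponential rate is generic when there are at least two explosive roots.

Some ingredients are borrowed. The recovery of a convolution from its action on two functions goes back to the continuous resultant of Gohberg and Heinig (1976); see Chu and Erbrecht (1994) for Toeplitz matrices with two prescribed eigenpairs. Our description of eigenspaces is a finite-interval version of the null space structure in Krein (1958) and Heinig and Rost (1984). Measuring residuals in a multiscale or Besov norm follows Grasmair et al. (2018) and Weidling et al. (2020).

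Section 2 describes the structure of the nonstationary model and Section 3 defines the estimator. Section 4 gives the rates and Section 5 gives examples. Proofs are in the Appendix.

Throughout, $\|\cdot\|=\|\cdot\|_0$ is the $L_2$ norm and $\|\cdot\|_i$ is the norm of the Sobolev space $H^i$, on $[0,1]$ or $[-1,1]$. Positive constants $c,C$ do not depend on $T$. Sums over $t$ run from $0$ to $T-1$ unless indicated. We write $(h*f)(s)=\int_0^1h(s-u)f(u)\,du$. For $f\in H^1$,

$$(h*f)'(s)=f(0)h(s)-f(1)h(s-1)+(h*f')(s). \tag{2}$$

We will also use the bounds

$$\|h*f\|_i\le C\|h\|_i\|f\|,\qquad \|h*f\|_{i+1}\le C\|h\|_i\|f\|_1. \tag{3}$$

Let $e_1=1$ and $e_n(s)=\sqrt2\cos\{\pi(n-1)s\}$ for $n\ge2$, so that $\|f\|_1^2\asymp\sum_n n^2|\langle f,e_n\rangle|^2$. Let $P_k$ be the projection on $e_1,\dots,e_k$, and define the Besov-type norm

$$\|f\|_B^2=\sup_{k\ge1}\frac1k\sum_{n\le k}n^2|\langle f,e_n\rangle|^2 .$$

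The Cauchy–Schwarz inequality and summation over dyadic blocks give

$$c\|f\|^2\le\|f\|_B^2\le C\|f\|\|f\|_1,\qquad \|P_kf\|_1+k\|f-P_kf\|\le Ck^{1/2}\|f\|_B. \tag{4}$$

## 2. Nonstationary convolutional functional autoregressive models

We observe $X_1,\dots,X_T$ from (1), with $X_0=0$. The function $\phi\in H^\zeta[-1,1]$ is real, and $\zeta\ge1$ is an integer. The $\varepsilon_t$ are i.i.d. centered Ornstein–Uhlenbeck (O–U) processes with covariance $\sigma^2e^{-\rho|s-u|}/(2\rho)$, where $\sigma,\rho>0$ are unknown.

The operator $\Phi f=\phi*f$ is compact. An eigenvalue $\lambda$ is called a unit root if $|\lambda|=1$, and explosive if $|\lambda|>1$. Let $\mathcal M$ be the real spectral subspace of all these eigenvalues, and let $d=\dim\mathcal M<\infty$. Since $\Phi$ is invertible on $\mathcal M$, (3) gives $\mathcal M\subset H^{\zeta+1}$.

**Condition A.** Every explosive eigenvalue is algebraically simple.

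Restrictions of this type are usual, since repeated explosive roots can make least squares inconsistent even in finite dimensions (Phillips and Magdalinos, 2013).

**Definition 1.** Under Condition A, take a Jordan basis for the eigenvalues with $|\lambda|\ge1$.

- An eigenfunction with explosive eigenvalue $\lambda$ has **weight** $|\lambda|^{2T}$.
- The members of a chain $f_1,\dots,f_q$ at a unit root, with $(\Phi-\lambda)f_1=0$ and $(\Phi-\lambda)f_{i+1}=f_i$, have weights $T^{2q},T^{2q-2},\dots,T^2$.

Replace conjugate pairs by their real and imaginary parts, keeping the weights. This gives a basis $v_1,\dots,v_d$ of $\mathcal M$, the **modes**, with weights $w_1\ge\dots\ge w_d$ for large $T$. Let $\mathcal V_j$ be the span of all modes of weight at least $w_j$.

The weight is the order of the sum of squares of the corresponding coordinate of $X_t$. It measures how accurately the data determine $\phi*v_j$. The next definition describes what this reveals about $\phi$. It applies to real and complex spaces.

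**Definition 2.** Let $\mathcal V\subset H^1[0,1]$ be finite-dimensional.

- The **rank** of $\mathcal V$ is the dimension of $\{(f(0),f(1)):f\in\mathcal V\}$.
- A **common zero** of $\mathcal V$ is a $z\in\mathbb C$ with $\int_0^1e^{-zu}f(u)\,du=0$ for all $f\in\mathcal V$.
- $\mathcal V$ is **regular** if it has rank two and no common zero.
- A space of rank two has **index** $r(\mathcal V)=0$. More generally, for $\mathcal V\subset H^{\zeta+1}$, put $\mathcal V^{(0)}=\mathcal V$ and
$$\mathcal V^{(i+1)}=\mathcal V^{(i)}+\{f':f\in\mathcal V^{(i)},\ f(0)=f(1)=0\}.$$
Then $r(\mathcal V)$ is the least $i\le\zeta$ for which $\mathcal V^{(i)}$ has rank two, and $r(\mathcal V)=\infty$ if there is none.

For example, $\mathrm{span}\{1,s\}$ is regular, because the zeros of $(1-e^{-z})/z$ are simple. We write $\|h*\mathcal V\|$ for the sum of $\|h*f\|$ over a fixed basis of $\mathcal V$, and similarly for other norms.

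**Theorem 1.**

(i) *The eigenspace $\mathcal E$ of a nonzero eigenvalue of $\Phi$ has rank one and satisfies $\mathcal E^{(1)}=\mathcal E$. Hence $r(\mathcal E)=\infty$. It has a basis of the form $v,v',\dots,v^{(q-1)}$.*

(ii) *Let $\mathcal V\subset\mathcal U\subset H^1$ be finite-dimensional. Suppose that $r=r(\mathcal V)<\infty$ and that $\mathcal U$ has no common zero. Then, for all $h\in H^\zeta$ and integers $k\ge1$,*

$$\|h\|\le C\left(k^{-\zeta}\|h\|_\zeta+k^{r+1/2}\|h*\mathcal V\|_B+\|h*\mathcal U\|\right). \tag{5}$$

(iii) *A regular space remains regular under small $H^1$ perturbations of a basis.*

**Remark 1.** By (i), the loading functions of the common trends of an I(1) CFAR process can be taken to be successive derivatives of one function $v$. By (2), their images under a convolution are the derivatives of the image of $v$. This is why additional common trends do not help to identify $\phi$.

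## 3. Estimation

For a candidate function $\psi$, define the largest self-normalized Yule–Walker residual,

$$D_T(\psi)=\sup_{0\ne\ell\in L_2[0,1]}\frac{\big\|\sum_t\langle\ell,X_t\rangle\,(X_{t+1}-\psi*X_t)\big\|_B}{\big(\sum_t\langle\ell,X_t\rangle^2+T\|\ell\|^2\big)^{1/2}} .$$

The estimator is

$$\widehat\phi=\arg\min_{\psi\in H^\zeta}\left\{D_T(\psi)^2+\|\psi\|_\zeta^2\right\}. \tag{6}$$

The proof of Lemma 3 shows that $\|\varepsilon_t\|_B<\infty$ almost surely. The criterion is therefore finite, continuous and strongly convex, and it has a unique minimizer.

**Remark 2.** The weight of the penalty does not change with $T$. At the true function, $D_T$ is bounded in probability. An error $h$ contributes roughly $w_j^{1/2}\|h*v_j\|_B$ along the $j$th mode. The resolution of the fit thus adjusts to the growth of the data.

## 4. Theoretical properties

### 4.1. Local minimax rate

Let $r_j=r(\mathcal V_j)$. Let $m_T$ be the largest $w_j$ for which $\mathcal V_j$ has no common zero, with $m_T=T$ if there is no such $j$. Define

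$$k_T=\max\Big\{T^{1/(2\zeta+1)},\ \max_{j:\,r_j<\infty}w_j^{1/(2\zeta+2r_j+1)}\Big\},\qquad \delta_T=k_T^{-\zeta}+m_T^{-1/2}.$$

We compare estimators on the neighborhoods

$$\Theta_T(M)=\Big\{\psi:\ \|\psi-\phi\|_\zeta\le M,\ \ \sum_tE_\psi\|(\psi-\phi)*X_t\|^2\le M^2\Big\}.$$

The second restriction says that forecasting with $\phi$ in place of $\psi$ has bounded cumulative excess risk. For a scalar AR(1) model it gives the familiar neighborhoods of orders $T^{-1/2}$, $T^{-1}$ and $|\lambda|^{-T}$ in the stationary, unit root and explosive cases.

**Theorem 2.** *Under Condition A, $\|\widehat\phi-\phi\|=O_p(\delta_T)$. Moreover, for every $M>0$,*

$$\lim_{K\to\infty}\limsup_{T\to\infty}\sup_{\psi\in\Theta_T(M)}P_\psi\big(\|\widehat\phi-\psi\|>K\delta_T\big)=0 .$$

The lower bound needs one more condition.

**Condition B.** At least one of the following holds.

1. The modes of weight greater than $T^2$, if any, lie in a single eigenspace.
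2. Every unit root has a one-dimensional eigenspace, $d\ge2$, and $r_2<\infty$.

**Theorem 3.** *Under Conditions A and B, for every $M>0$ there is $c>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\widetilde\phi}\sup_{\psi\in\Theta_T(M)}P_\psi\big(\|\widetilde\phi-\psi\|\ge c\,\delta_T\big)\ge\frac14 .$$

*The infimum is over all estimators, including those that use $\phi$, $\sigma$ and $\rho$.*

When both theorems apply, we call $\delta_T$ the local minimax rate at $\phi$. The estimator (6) depends on neither $\phi$ nor $M$.

### 4.2. Unit roots

**Corollary 1.** *If Condition A holds and $\mathcal M$ is zero or a single eigenspace, the local minimax rate is $T^{-\zeta/(2\zeta+1)}$.*

Thus an I(1) process has the same rate as a stationary one. So does a process whose only nonstationary eigenvalue is a simple explosive root.

**Corollary 2.** *Suppose that $d\ge1$, there is no explosive eigenvalue, and Condition B(1) holds. Let $r=r(\mathcal M)$. The local minimax rate is*

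$$\begin{cases}T^{-2\zeta/(2\zeta+2r+1)}, & r<\infty\text{ and }\mathcal M\text{ has no common zero},\\ T^{-2\zeta/(2\zeta+2r+1)}+T^{-1/2}, & r<\infty\text{ and }\mathcal M\text{ has a common zero},\\ T^{-\zeta/(2\zeta+1)}, & r=\infty.\end{cases}$$

*It is $o(T^{-1/2})$ if and only if $r<\zeta$ and $\mathcal M$ has no common zero.*

Corollary 2 covers every nonexplosive process with semisimple unit roots, at any frequencies. It also allows Jordan chains of length two at one real unit root.

### 4.3. Explosive roots

Order the eigenvalues, counted with algebraic multiplicity, so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Let $\mathcal O$ be the open set of $\phi\in H^\zeta$ with $|\lambda_2|>1$.

**Theorem 4.** *On an open dense subset of $\mathcal O$, Conditions A and B hold and the local minimax rate is*

$$|\lambda_2|^{-2\zeta T/(2\zeta+1)} .$$

**Remark 3.** The Hilbert–Schmidt norm of $f\mapsto h*f$ is at most $\|h\|$. Hence the upper bounds also hold for $\Phi$, for each fixed power of $\Phi$, and for each simple nonzero eigenvalue, including those inside the unit circle.

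### 4.4. Discretely observed curves

**Corollary 3.** *Suppose that Condition A holds and $d\ge1$. Let the curves be observed only at $0,1/N,\dots,1$, where $N\ge c\max(T,w_1^{1/3})$. If (6) is computed from their linear interpolants, then $\|\widehat\phi-\phi\|=O_p(\delta_T)$.*

For semisimple unit roots and no explosive root, $N\asymp T$ suffices. With an explosive root, the corollary requires an exponentially fine grid.

**Remark 4.** When Condition B fails, for example with two explosive roots and $r_2=\infty$, we do not claim that Theorem 2 is sharp. We also do not treat higher-order models, unknown $\zeta$, or limit distributions.

## 5. Examples

**Example 1.** Let $\phi(x)=a+bx$. The range of $\Phi$ lies in the regular space $\mathrm{span}\{1,s\}$. On this space,

$$\Phi1=a+b(s-1/2),\qquad \Phi(s-1/2)=-b/12,$$

and the characteristic polynomial is $\lambda^2-a\lambda+b^2/12$. The following rates are attained without knowing that $\phi$ is linear.

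| $\phi(x)$ | Nonstationary eigenvalues | Local minimax rate |
|---|---|---|
| $1$ | $1$ | $T^{-\zeta/(2\zeta+1)}$ |
| $2$ | $2$ | $T^{-\zeta/(2\zeta+1)}$ |
| $2+\sqrt{12}\,x$ | $1$, with a chain of length two | $T^{-2\zeta/(2\zeta+1)}$ |
| $\sqrt{12}\,x$ | $\pm i$ | $T^{-2\zeta/(2\zeta+1)}$ |
| $4x$ | $\pm2i/\sqrt3$ | $(3/4)^{\zeta T/(2\zeta+1)}$ |

**Example 2.** The function $\phi(x)=2\sin2\pi x$ also has nonzero eigenvalues $\pm i$. Here $\mathcal M=\mathrm{span}\{\cos2\pi s,\sin2\pi s\}$ has rank one and is closed under differentiation. The rate is therefore $T^{-\zeta/(2\zeta+1)}$, so the eigenvalues alone do not determine it. This example mirrors convolution on a circle (Magnani et al., 2025), where each Fourier mode reveals one Fourier coefficient of the kernel.

**Example 3.** Let $\phi(x)=a+b\cos(5\pi x/2)$ and $f(s)=\cos\{5\pi(s-1/2)/2\}$. Choose $a=-b\|f\|^2$ and $b>0$ with

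$$b^2\|f\|^2\big(\|f\|^2-\langle f,1\rangle^2\big)=1 .$$

The nonzero eigenvalues are $1$, $-1$ and $b(1-\|f\|^2)\approx0.80$. The space $\mathcal M=\mathrm{span}\{1,f\}$ has index one. It has no common zero, because no Fourier coefficient of $f$ vanishes. The rate is $T^{-2\zeta/(2\zeta+3)}$.

## Appendix

**Proof of Theorem 1.** (i) Let $\lambda$ be the eigenvalue. If $f\in\mathcal E$ vanishes at both endpoints, then $\Phi f'=\lambda f'$ by (2). Hence $\mathcal E^{(1)}=\mathcal E$. If the rank were zero, differentiation would map $\mathcal E$ into itself and have an eigenvector $e^{zs}$. This function does not vanish at $0$, a contradiction.

Suppose that the rank is two, and take $f,g\in\mathcal E$ with endpoint values $(1,0)$ and $(0,1)$. By (2), $(\lambda-\Phi)f'=\phi$ on $[0,1]$. The operator $\Phi$ is symmetric for the bilinear form $[x,y]=\int_0^1x(s)y(1-s)\,ds$. Therefore

$$0=[f',(\lambda-\Phi)g]=[\phi,g]=(\Phi g)(1)=\lambda,$$

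which is again a contradiction.

Let $q=\dim\mathcal E$. Require successively that $f,f',\dots,f^{(q-2)}$ vanish at both endpoints. At each step the derivative concerned lies in $\mathcal E$, so at most one dimension is lost. Some $v\ne0$ remains, and $v,\dots,v^{(q-1)}\in\mathcal E$. A linear relation among them would be a differential equation with zero initial values, forcing $v=0$. Hence they form a basis.

(ii) Take $u_0,u_1\in\mathcal V^{(r)}\subset H^1$ with endpoint values $(1,0)$ and $(0,-1)$. By (2) and induction on $r$, there are $f_{ai}\in\mathcal V$ such that, for all $h$,

$$h*u_a=\sum_{i=0}^r(h*f_{ai})^{(i)},\qquad a=0,1, \tag{A.1}$$

in the sense of distributions. Define $Rh=((h*u_0)',(h*u_1)')$. By (2), $R$ is the sum of the unitary map $h\mapsto(h(\cdot),h(\cdot-1))$ from $L_2[-1,1]$ to $L_2[0,1]^2$ and a compact operator.

Let $\mathcal N$ be the space of complex $h\in L_2$ with $h*f=0$ for all $f\in\mathcal U$. By (A.1), $\mathcal N\subset\ker R$, so $\mathcal N$ is finite-dimensional. We show that it is zero.

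Extend $h\in\mathcal N$ to $[-1,\infty)$ as the unique locally square integrable solution of the Volterra equation

$$h(s)+\int_0^1h(s-u)u_0'(u)\,du=0,\qquad s>1 .$$

Then $h*u_0=0$ on $[0,\infty)$. For $f\in\mathcal U$, the function $g=h*f$ vanishes on $[0,1]$, and $g*u_0=(h*u_0)*f=0$ on $[1,\infty)$. Differentiating shows that $g$ solves the same Volterra equation, so $g=0$ on $[0,\infty)$.

The translations $h\mapsto h(\cdot+\tau)$, $\tau\ge0$, therefore form a continuous semigroup on $\mathcal N$. If $\mathcal N\ne\{0\}$, its generator has an eigenvector, which is a multiple of some $e^{zx}$. Then $z$ is a common zero of $\mathcal U$, contrary to assumption.

It follows that

$$\|h\|\le C(\|Rh\|+\|h*\mathcal U\|),\qquad h\in L_2. \tag{A.2}$$

Otherwise there would be unit vectors along which the right side tends to zero. Since $R$ is unitary plus compact, a subsequence would converge to a unit vector in $\mathcal N$.

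It remains to bound $F=(h*u_a)'$. By (3), $\|F\|_\zeta\le C\|h\|_\zeta$. Let $p$ be the projection of $F$ on the piecewise polynomials of degree less than $\zeta$ on $k$ equal cells. Then $\|F-p\|\le Ck^{-\zeta}\|h\|_\zeta$.

Fix a smooth, nonzero, 1-periodic function $\beta\ge0$ that vanishes near the integers, and put $\chi(s)=\beta(ks)p(s)$. Equivalence of norms on polynomials gives

$$\langle p,\chi\rangle\ge c\|p\|^2,\qquad\|\chi^{(i)}\|\le Ck^i\|p\|,\quad 0\le i\le r+1 .$$

For any $g$, integration by parts and (4) give

$$|\langle g,\chi^{(i+1)}\rangle|\le\|P_kg\|_1\|\chi^{(i)}\|+\|g-P_kg\|\|\chi^{(i+1)}\|\le Ck^{i+1/2}\|g\|_B\|p\| .$$

By (A.1), $|\langle F,\chi\rangle|\le Ck^{r+1/2}\|h*\mathcal V\|_B\|p\|$. Writing $\langle p,\chi\rangle=\langle F,\chi\rangle+\langle p-F,\chi\rangle$ bounds $\|p\|$, and hence

$$\|F\|\le C\big(k^{r+1/2}\|h*\mathcal V\|_B+k^{-\zeta}\|h\|_\zeta\big).$$

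Together with (A.2), this proves (5).

(iii) For regular $\mathcal V$, (A.2) gives $\|h\|\le C\|h*\mathcal V\|_1$ for all complex $h\in L_2$. By (3), this inequality persists, with a larger constant, under small $H^1$ perturbations of the basis. Applied to $h=e^{zx}$, it excludes common zeros. Rank two also persists. ∎

We now introduce the decomposition used in the remaining proofs. Let $\Pi$ be the spectral projection of $\Phi$ on $\mathcal M$, and write $\Pi f=\sum_j\langle\ell_j,f\rangle v_j$. There is $\theta<1$ with $\|\Phi^i(I-\Pi)\|\le C\theta^i$.

When the true function is $\psi=\phi+h$, put

$$\xi_{tj}=\langle\ell_j,X_t\rangle,\qquad Y_t=(I-\Pi)X_t .$$

A superscript $0$ denotes the process generated by $\phi$ from the same noise. For $i=0,1$, define

$$\Delta_i^2=\sum_tE_\psi\|h*X_t\|_i^2,\qquad I_i(h)^2=\sum_jw_j\|h*v_j\|_i^2+\sum_tE\|h*Y_t^0\|_i^2 .$$

These quantities are finite. We use the standard fact that the Cameron–Martin space of the O–U process is $H^1$, with the equivalent squared norm

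$$\sigma^{-2}\{\rho f(0)^2+\rho f(1)^2+\|f'\|^2+\rho^2\|f\|^2\}.$$

**Lemma 1.** *Under Condition A, for every $h\in H^\zeta$,*

$$\sum_tE\xi_{tj}^2\le C(1+\Delta_0^2)w_j,\qquad\sum_tE\|Y_t-Y_t^0\|^2\le C\Delta_0^2,$$

*and*

$$\Delta_i\le C(1+\Delta_0)I_i(h)+C\|h\|_1\Delta_0,\qquad i=0,1. \tag{A.3}$$

**Proof.** Let $\mathbf A$ be the matrix of $\Phi$ on $\mathcal M$, and let $\mathbf a_j(i)$ be the $j$th row of $\mathbf A^i$. Its norm is at most $C(1+i)^{l-1}$ if $w_j=T^{2l}$, and at most $C|\lambda|^i$ if $w_j=|\lambda|^{2T}$. Hence

$$\sum_t\sum_{i\le t}|\mathbf a_j(i)|^2\le Cw_j. \tag{A.4}$$

Let $\boldsymbol\eta_s$ and $\mathbf f_s$ be the coordinate vectors of $\Pi\varepsilon_s$ and $\Pi(h*X_{s-1})$. Then $\sum_{s=1}^TE|\mathbf f_s|^2\le C\Delta_0^2$, and

$$\xi_{tj}=\sum_{s=1}^t\mathbf a_j(t-s)(\boldsymbol\eta_s+\mathbf f_s),\qquad Y_t-Y_t^0=\sum_{s=1}^t\Phi^{t-s}(I-\Pi)(h*X_{s-1}). \tag{A.5}$$

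The first bound follows from (A.4) and the Cauchy–Schwarz inequality. The second follows from Young's inequality. For (A.3), apply these bounds and (3) to

$$h*X_t=\sum_j\xi_{tj}\,h*v_j+h*Y_t^0+h*(Y_t-Y_t^0).\qquad∎$$

Let $\mathbf G_T$ be the matrix with entries $(w_iw_j)^{-1/2}\sum_t\xi_{ti}\xi_{tj}$. Let $\Gamma$ be the limiting covariance operator of $Y_t^0$.

**Lemma 2.** *Under Condition A, the following hold uniformly over $\psi\in\Theta_T(M)$.*

(i) $\|\mathbf G_T\|+\|\mathbf G_T^{-1}\|=O_p(1)$ *and* $\sum_t\|Y_t\|^2=O_p(T)$.

(ii) $\|\sum_t\xi_{tj}Y_t\|=O_p(w_j^{1/2})$.

(iii) $\|\sum_t\langle\ell,Y_t\rangle Y_t-T\Gamma\ell\|=O_p(T^{1/2})$ *for each fixed $\ell\in L_2$.*

**Proof.** (i) By Lemma 1, only $\mathbf G_T^{-1}$ needs attention. The covariance $\boldsymbol\Omega$ of $\boldsymbol\eta_t$ is nonsingular, because the O–U covariance operator is injective. We first take $\psi=\phi$.

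*Explosive block.* We argue as in Anderson (1959). Let $\mathbf A_e$ and $\boldsymbol\xi_t^e$ be the explosive parts. Then $\mathbf A_e^{-t}\boldsymbol\xi^e_t$ converges almost surely to a nondegenerate Gaussian vector $\mathbf x$, and

$$\mathbf A_e^{-T}\sum_t\boldsymbol\xi_t^e(\boldsymbol\xi_t^e)^\top(\mathbf A_e^{-T})^\top\longrightarrow\sum_{i\ge1}\mathbf A_e^{-i}\mathbf x\mathbf x^\top(\mathbf A_e^{-i})^\top .$$

The eigenvalues of $\mathbf A_e$ are distinct, so $\mathbf x$ is almost surely a cyclic vector and the limit is positive definite. The normalization $\mathbf A_e^{-T}$ differs from $\mathrm{diag}(w_j^{-1/2})$ by an orthogonal matrix.

*Unit root block.* Let its dimension be $q$. Write it as $\mathbf G^u=T^{-1}\sum_t\mathbf z_t\mathbf z_t^\top$, where $z_{tj}=(T/w_j)^{1/2}\xi_{tj}$ and $E|\mathbf z_t|^2\le C$. As in Simchowitz et al. (2018), we use conditional variances over long blocks. We claim that, for large $T$ and $t-s\ge T/(2q)$, the covariance of $\mathbf z_t$ given the data up to time $s$ is at least $c\mathbf I$.

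Since $\boldsymbol\Omega\ge c\mathbf I$, it suffices to consider one complex Jordan block with identity innovation covariance. The last column of its $i$th power has the entry $\binom i{l-1}\lambda^{i-l+1}$ in the position of weight $T^{2l}$. Up to a diagonal unitary matrix, the normalized contribution of these columns for $i<T/(2q)$ converges to the Gram matrix of the functions $x^{l-1}/(l-1)!$ on $[0,1/(2q)]$. That matrix is positive definite, which proves the claim.

By the Cauchy–Binet formula,

$$\det\mathbf G^u=T^{-q}\sum_{t_1<\dots<t_q}\det(\mathbf z_{t_1},\dots,\mathbf z_{t_q})^2 .$$

At least $cT^q$ tuples have $t_1$ and all gaps at least $T/(2q)$. Each squared determinant is the product of the squared distances of $\mathbf z_{t_i}$ from the span of its predecessors. For these tuples, successive conditioning bounds its expectation below by $c^q$. Thus $E\det\mathbf G^u\ge c$.

Theorem 8 of Carbery and Wright (2001) implies that a nonzero polynomial $p$ of degree at most $n$ in independent standard Gaussian variables satisfies

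$$P(|p|\le\epsilon E|p|)\le Cn\epsilon^{1/n},$$

with an absolute constant $C$. Taking $n=2q$ gives $1/\det\mathbf G^u=O_p(1)$. Since $\|\mathbf G^u\|=O_p(1)$, its inverse is also $O_p(1)$.

Each entry between the two blocks has expected modulus at most $CT^{-1/2}\sum_t|\lambda|^{t-T}\to0$. This proves (i) at $\phi$.

*Other $\psi$.* Given the past, $\boldsymbol\eta_t+\mathbf f_t$ is $N(\mathbf f_t,\boldsymbol\Omega)$. Let $Q_\psi$ be the law of this sequence. The chain rule and convexity of the Kullback–Leibler divergence give $\mathrm{KL}(Q_\psi\|Q_\phi)\le CM^2$. Hence every event $F$ satisfies

$$Q_\psi(F)\le\frac{CM^2+\log2}{\log\{1/Q_\phi(F)\}} .$$

By (A.5), $\mathbf G_T$ is a fixed function of this sequence, so (i) holds uniformly.

(ii) Since $|E\langle Y^0_s,Y^0_t\rangle|\le C\theta^{|s-t|}$, any real numbers $b_t$ satisfy

$$E\Big\|\sum_tb_tY_t^0\Big\|^2\le C\sum_tb_t^2. \tag{A.6}$$

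Write

$$\sum_t\xi_{tj}Y_t=\sum_t\xi_{tj}(Y_t-Y_t^0)+\sum_t(\xi_{tj}-\xi_{tj}^0)Y_t^0+\sum_t\xi_{tj}^0Y_t^0 .$$

The first term is $O_p(w_j^{1/2})$ by Lemma 1. By (A.5), the squared norm of the second is at most

$$\sum_s|\mathbf f_s|^2\cdot\sum_s\sum_{l=1}^d\Big\|\sum_{t\ge s}(\mathbf a_j(t-s))_lY_t^0\Big\|^2,$$

which is $O_p(w_j)$ by (A.4) and (A.6).

The mean of the third term has norm at most $C\sum_t\sum_{i<t}|\mathbf a_j(i)|\theta^i\le Cw_j^{1/2}$. The variance of a Gaussian quadratic form is at most twice the second moment of the bilinear form obtained by replacing one argument with an independent copy. Applying this in each coordinate and using (A.6) bounds the variance by $C\sum_tE(\xi^0_{tj})^2\le Cw_j$.

(iii) Replacing $Y_t$ by $Y_t^0$ changes the sum by $O_p(T^{1/2})$. The resulting sum has mean $T\Gamma\ell+O(1)$. Its variance is $O(T)$, by the argument just given. ∎

**Lemma 3.** *Under Condition A, $D_T(\psi)=O_p(1)$ under $P_\psi$, uniformly over $\Theta_T(M)$.*

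**Proof.** In the Hilbert space $\mathbb R^d\oplus L_2$, put

$$Z_t=\big((w_j^{-1/2}\xi_{tj})_j,\ T^{-1/2}Y_t\big),\qquad b_\ell=\big((w_j^{1/2}\langle\ell,v_j\rangle)_j,\ T^{1/2}\ell\big).$$

Then $\langle\ell,X_t\rangle=\langle b_\ell,Z_t\rangle$ and $\sum_t\|Z_t\|^2=O_p(1)$. By Lemma 2(i), simultaneously for all $\ell$,

$$\|b_\ell\|^2\le\|\mathbf G_T^{-1}\|\sum_t\langle\ell,X_t-Y_t\rangle^2+T\|\ell\|^2\le O_p(1)\Big(\sum_t\langle\ell,X_t\rangle^2+T\|\ell\|^2\Big).$$

Let $\mathbf g_t=(n\langle\varepsilon_t,e_n\rangle)_{n\le k}$. Its covariance satisfies $\boldsymbol\Sigma_k\le C\mathbf I$, because the Cameron–Martin norm is equivalent to $\|\cdot\|_1$. Put $S_t=\sum_{s=1}^t\mathbf g_s\otimes Z_{s-1}$, with the Hilbert–Schmidt norm. It suffices to prove that $\sup_kk^{-1}\|S_T\|^2=O_p(1)$. Restricting $k$ to powers of two costs at most a factor of two.

Fix $K$, and replace $Z_t$ by zero from the first time that $\sum_{s\le t}\|Z_s\|^2>K$. The new sequence is adapted, and it equals the old one with high probability when $K$ is large. Now $E\|S_T\|^2\le CkK$, so Doob's inequality gives $E\max_t\|S_t\|^2\le CkK$. Moreover,

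$$\|S_T\|^2-\mathrm{tr}\boldsymbol\Sigma_k\sum_t\|Z_t\|^2=\sum_t(|\mathbf g_{t+1}|^2-\mathrm{tr}\boldsymbol\Sigma_k)\|Z_t\|^2+2\sum_t\mathbf g_{t+1}^\top S_tZ_t .$$

Both sums on the right are martingales. Their second moments are at most $CkK^2$ and $CK\,E\max_t\|S_t\|^2\le CkK^2$. Chebyshev's inequality gives

$$P\{\|S_T\|^2>kK(C+x)\}\le C/(kx^2).$$

Summing over powers of two completes the proof. The same calculation with one term and $Z_0=1$ shows that $\|\varepsilon_1\|_B<\infty$ almost surely. ∎

**Proof of Theorem 2.** All bounds are uniform over $\Theta_T(M)$. Put $g=\widehat\phi-\psi$. By (6) and Lemma 3, $\|g\|_\zeta=O_p(1)$ and $D_T(\widehat\phi)=O_p(1)$. Hence, simultaneously for all $\ell$,

$$\Big\|g*\sum_t\langle\ell,X_t\rangle X_t\Big\|_B\le O_p(1)\Big(\sum_t\langle\ell,X_t\rangle^2+T\|\ell\|^2\Big)^{1/2}. \tag{A.7}$$

By (3) and (4), simultaneously for all $y\in L_2$,

$$\|g*y\|_B\le C\|g\|_1\|y\|=O_p(1)\|y\|. \tag{A.8}$$

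Take $\ell=w_i^{-1/2}\ell_i$ in (A.7). The right side is $O_p(1)$, and the function on the left is

$$\sum_j(\mathbf G_T)_{ij}\,w_j^{1/2}\,g*v_j+g*\Big(w_i^{-1/2}\sum_t\xi_{ti}Y_t\Big).$$

The last term is $O_p(1)$ in $\|\cdot\|_B$, by Lemma 2(ii) and (A.8). Inverting $\mathbf G_T$ gives $\|g*v_j\|_B=O_p(w_j^{-1/2})$. Therefore

$$\|g*\mathcal V_j\|_B=O_p(w_j^{-1/2}),\qquad j\le d. \tag{A.9}$$

Next take a fixed $\ell$ orthogonal to $\mathcal M$. The right side of (A.7) is $O_p(T^{1/2})$. By Lemma 2,

$$\sum_t\langle\ell,X_t\rangle X_t=T\Gamma\ell+y_T+\sum_jO_p(w_j^{1/2})v_j,\qquad\|y_T\|=O_p(T^{1/2}).$$

By (A.8) and (A.9), $\|g*\Gamma\ell\|_B=O_p(T^{-1/2})$. Since $\Gamma=\Gamma(I-\Pi)^*$, it follows that $\|g*f\|_B=O_p(T^{-1/2})$ for every fixed $f\in\mathcal M+\Gamma L_2$.

The space $\mathcal M+\Gamma L_2$ is dense in $H^1$. To see this, give $H^1$ the Cameron–Martin inner product, and let $\iota:H^1\to L_2$ be the inclusion. The noise covariance is $\iota\iota^*$. Regarding $B_i=\Phi^i(I-\Pi)$ as operators on $H^1$, we have

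$$\Gamma=\iota\Big(\sum_{i\ge0}B_iB_i^*\Big)\iota^* .$$

The range of $\iota^*$ is dense, and the middle operator dominates $B_0B_0^*$. The closure of $\Gamma L_2$ therefore contains $(I-\Pi)H^1$, as required.

Approximating $1$ and $s$ and using Theorem 1(iii), we obtain a regular space $\mathcal V_{d+1}\subset\mathcal M+\Gamma L_2$. With $w_{d+1}=T$ and $r_{d+1}=0$, (A.9) now also holds for $j=d+1$.

Choose $j,j'\le d+1$ that attain $k_T$ and $m_T$, respectively. Apply (5) with $\mathcal V=\mathcal V_j$, $\mathcal U=\mathcal V_j+\mathcal V_{j'}$ and $k=\lceil k_T\rceil$. This gives

$$\|g\|=O_p\big(k^{-\zeta}+k^{r_j+1/2}w_j^{-1/2}+m_T^{-1/2}\big)=O_p(\delta_T).\qquad∎$$

For the lower bound we need

$$E\|h*Y_t^0\|_1^2\le C\|h\|^2. \tag{A.10}$$

For $\varepsilon_t$ in place of $Y_t^0$, this follows from (2), with $f'(u)\,du$ replaced by $d\varepsilon_t(u)$, and the Itô isometry. The remainder $Y_t^0-\varepsilon_t=\Phi Y^0_{t-1}-\Pi\varepsilon_t$ has bounded second moment in $H^1$, so (3) applies to it.

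**Lemma 4.** *Assume Conditions A and B, and let $k=\lceil k_T\rceil$. There is a $k$-dimensional real subspace $\mathcal S\subset H^\zeta$ on which*

$$\|h\|_\zeta+I_0(h)\le Ck^\zeta\|h\|,\qquad I_1(h)\le Ck^{\zeta+1/2}\|h\| .$$

**Proof.** We first choose a real function $u$ that does not vanish at both endpoints. Theorem 1(i) makes the following choices possible.

- Under B(1), take $u$ in the eigenspace containing the modes of weight greater than $T^2$. If there are no such modes, take $u\in\mathcal M$, or $u=1$ when $d=0$.
- Otherwise B(2) holds, and we take $u\in\mathcal V_1$. Here $r_j\le r_2<\infty$ for $j\ge2$. If $r_1=\infty$, then $w_1>w_2$ and $\mathcal V_1$ is a one-dimensional eigenspace.

Every mode then falls under at least one of three cases:

(a) $v_j$ and $u$ lie in the same eigenspace;

(b) $u\in\mathcal V_j$ and $r_j<\infty$;

(c) $u\in\mathcal V_j$, $r_j=\infty$ and $w_j=T^2$.

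*Step 1: functions with $h*u=0$.* By the reflections $h(x)\mapsto h(-x)$ and $u(s)\mapsto u(1-s)$, we may assume $u(0)\ne0$. Let $h_0$ range over the span of $n$ disjoint translates in $(-1,0)$ of a smooth bump scaled to width $1/n$. Then $\|h_0\|_\zeta\le Cn^\zeta\|h_0\|$.

Put $F=h_0*u\in H^{\zeta+1}$, and impose the conditions $F^{(i)}(0)=0$ for $0\le i\le\zeta$. Let $h_1$ vanish on $[-1,0]$ and solve

$$u(0)h_1(s)+\int_0^sh_1(s-x)u'(x)\,dx=-F'(s),\qquad0\le s\le1 .$$

The solution is a multiple of $F'$ plus the Volterra convolution of $F'$ with a fixed integrable kernel. The extension of $F'$ by zero lies in $H^\zeta[-1,1]$, so $\|h_1\|_\zeta\le C\|h_0\|_\zeta$.

The functions $h=h_0+h_1$ satisfy $\|h\|\ge\|h_0\|$. They form a space of dimension at least $n-\zeta-1$, on which

$$h*u=0,\qquad\|h\|_\zeta\le Cn^\zeta\|h\| .$$

*Step 2: the modes.* If $f$ and $u$ lie in a space of rank one, then $f-\alpha u$ vanishes at both endpoints for some $\alpha$. By (2),

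$$(h*f)'=h*(f-\alpha u)'. \tag{A.11}$$

In case (a), let $f$ run over a basis of the eigenspace. By (A.11) and Theorem 1(i), the functions $h*f$ solve a homogeneous linear differential system. Requiring them to vanish at $0$ imposes at most $d$ conditions and gives $h*v_j=0$.

In case (b), let $r=r_j$. Applying (A.11) $r$ times gives $(h*v_j)^{(r)}=h*f$ for a fixed $f\in\mathcal V_j^{(r)}\subset H^1$. Hence $\|(h*v_j)^{(r+1)}\|\le C\|h\|$. Require $h*v_j$ to be orthogonal to the piecewise polynomials of degree at most $\zeta$ on $k$ equal cells. The Poincaré inequality on each cell gives

$$k\|h*v_j\|+\|h*v_j\|_1\le Ck^{-r}\|h\|. \tag{A.12}$$

In case (c), we may apply (A.11) $\zeta+1$ times. This gives $(h*v_j)^{(\zeta+1)}=h*f$ for a fixed $f\in L_2$. The map $h\mapsto h*f$ is Hilbert–Schmidt, so $k$ linear conditions ensure $\|h*f\|\le Ck^{-1/2}\|h\|$. The same orthogonality conditions as in (b) then give (A.12) with $r=\zeta+1/2$.

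In both cases $w_j\le k^{2\zeta+2r+1}$. In case (c) this is because $T\le k^{2\zeta+1}$. Thus the modes contribute at most $Ck^{2\zeta-1}\|h\|^2$ to $I_0^2$, and at most $Ck^{2\zeta+1}\|h\|^2$ to $I_1^2$.

*Step 3: the stationary part.* By (A.10), its contribution to $I_1^2$ is at most $CT\|h\|^2\le Ck^{2\zeta+1}\|h\|^2$. Its contribution to $I_0^2$ is a nonnegative quadratic form on $L_2$ with trace at most $CT$. After $k$ further conditions, that form is at most $CTk^{-1}\|h\|^2\le Ck^{2\zeta}\|h\|^2$.

We have imposed at most $C_1k$ linear conditions, for an integer $C_1$ that does not depend on $n$. Taking $n=(C_1+1)k$ completes the proof. ∎

**Proof of Theorem 3.** Suppose that $\|h\|_\zeta+I_0(h)\le C\epsilon$, with $\epsilon$ small. Then (A.3) gives $\Delta_0\le C\epsilon$, so $\psi=\phi+h\in\Theta_T(M)$. The Cameron–Martin formula, the chain rule and (A.3) give

$$\mathrm{KL}(P_\psi\|P_\phi)\le C\Delta_1^2\le C\{I_1(h)^2+\epsilon^2\}. \tag{A.13}$$

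The $L_2$ ball of radius $\epsilon k^{-\zeta}$ in $\mathcal S$ contains $2^k$ points at mutual distances at least $\epsilon k^{-\zeta}/2$. By Lemma 4 and (A.13), each gives a member of $\Theta_T(M)$ with divergence at most $C\epsilon^2k$. By Fano's inequality (Tsybakov, 2009, Chapter 2), any estimator has, at one of these points, an error of at least $\epsilon k^{-\zeta}/4$ with probability at least

$$1-\frac{C\epsilon^2k+\log2}{k\log2} .$$

This is at least $1/2$ for small $\epsilon$ and large $T$.

For the second term of $\delta_T$, let $z$ be a common zero of the modes with weight greater than $m_T$. If there are no such modes, let $z=0$. Put

$$h(x)=\epsilon\,m_T^{-1/2}\,\mathrm{Re}\,e^{zx}.$$

Then $h*v_j=0$ whenever $w_j>m_T$. Since $m_T\ge T$, (A.10) gives $\|h\|_\zeta+I_1(h)\le C\epsilon$. By (A.13) and Pinsker's inequality, the total variation distance between $P_{\phi+h}$ and $P_\phi$ is at most $1/2$ for small $\epsilon$. At one of these two points, any estimator therefore has an error of at least $\|h\|/2=cm_T^{-1/2}$ with probability at least $1/4$.

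The larger of the two bounds proves the theorem. ∎

**Proof of Corollaries 1 and 2.** Condition B(1) holds in both. By Theorem 1(i), $r_j=\infty$ whenever $\mathcal V_j$ lies in an eigenspace. In Corollary 1 this gives $k_T=T^{1/(2\zeta+1)}$, and $m_T^{-1/2}\le T^{-1/2}$ is negligible.

In Corollary 2, only $\mathcal V_d=\mathcal M$, of weight $T^2$, can have finite index. Hence $k_T=T^{2/(2\zeta+2r+1)}$ if $r\le\zeta$, and $k_T=T^{1/(2\zeta+1)}$ otherwise. Finally, $m_T=T$ if $\mathcal M$ has a common zero, and $m_T\ge T^2$ if it does not. ∎

**Proof of Theorem 4.** Let $\mathcal O'$ consist of the $\phi\in\mathcal O$ that have no unit root, satisfy Condition A, and are such that any two eigenfunctions with distinct explosive eigenvalues span a regular complex space.

On $\mathcal O'$ we have $r_2=0$ and $m_T\ge w_2=|\lambda_2|^{2T}$. If $w_1>w_2$, then $r_1=\infty$. Thus B(2) holds and $\delta_T$ has the stated order. Eigenfunctions of simple nonzero eigenvalues can be chosen to vary continuously with $\phi$ in $L_2$, and hence in $H^1$ by (3). Theorem 1(iii) therefore shows that $\mathcal O'$ is open.

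For density, consider $\phi_{\mathbf c}(x)=\sum_{i=0}^nc_ix^i$ with $n\ge1$. We show that, for a dense set of $\mathbf c\in\mathbb R^{n+1}$, all nonzero eigenvalues are simple and any two of their eigenfunctions span a regular space. This suffices. Polynomials are dense in $H^\zeta$, and multiplying by a constant near one removes any unit roots without changing the eigenfunctions.

*Step 1: monodromy.* Allow complex $\mathbf c$. The range of $\Phi_{\mathbf c}$ lies in the space $\mathcal P_n$ of polynomials of degree at most $n$. Let $\chi_n$ be the characteristic polynomial of $\Phi_{\mathbf c}$ on $\mathcal P_n$. In the monomial basis, the matrix of $\Phi_{\mathbf c}$ is an antitriangular matrix times the Hilbert matrix. Its determinant is $\kappa_nc_n^{n+1}$ with $\kappa_n\ne0$. On the hyperplane $c_n=0$ we have $\chi_n=\lambda\chi_{n-1}$.

We claim that the roots of $\chi_n$ are generically distinct, and that continuation along loops in $\mathbf c$ produces every permutation of them. This is trivial for $n=0$. Assume it for $n-1$. At a generic point of the hyperplane the roots are distinct, and loops within the hyperplane give all permutations that fix the root $0$. It remains to show that some loop moves this root.

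If no loop did, this root would be a single-valued holomorphic function off the discriminant, bounded by $C|\mathbf c|$. By the Riemann extension and Liouville theorems it would be linear. Since it vanishes on the hyperplane, it would equal $\alpha c_n$. The product $Q$ of the other roots would then satisfy $\alpha Q=\kappa_nc_n^n$. This is impossible, because $Q=\kappa_{n-1}c_{n-1}^n$ on the hyperplane. The claim follows.

*Step 2: rank two.* By Step 1, the triples $(\mathbf c,\lambda,\mu)$, with $\mathbf c$ off the discriminant and $\lambda\ne\mu$ roots of $\chi_n$, form a connected complex manifold. The corresponding eigenvectors $f,g\in\mathcal P_n$ can locally be chosen holomorphic. Consider

$$\omega=\{f(0)g(1)-f(1)g(0)\}\int_0^1f(u)\,du .$$

It is nonzero at triples near $\phi(x)=4x$, whose nonzero eigenvalues have eigenfunctions $1\pm i\sqrt{12}(s-1/2)$. By connectedness, it vanishes identically on no open set.

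Locally in $\mathbf c$, the product of $\omega$ over all ordered pairs is thus a nonzero holomorphic function. Consequently the rational $\mathbf c$ with $c_n\ne0$, distinct roots, and $\omega\ne0$ for every pair are dense in $\mathbb R^{n+1}$.

*Step 3: common zeros.* Fix such a rational $\mathbf c$, and choose $f,g$ with algebraic coefficients. Suppose that $z$ is a common zero. Then $z\ne0$, because $\int f\ne0$. Put

$$p=-\sum_{i\ge0}z^{-i-1}f^{(i)},\qquad q=-\sum_{i\ge0}z^{-i-1}g^{(i)} .$$

These polynomials satisfy $p'-zp=f$ and $q'-zq=g$. Hence $p(1)=e^zp(0)$ and $q(1)=e^zq(0)$, so that

$$p(0)q(1)-p(1)q(0)=0 .$$

This is a polynomial equation in $1/z$ with algebraic coefficients. Its lowest coefficient is $f(0)g(1)-f(1)g(0)\ne0$, so $z$ is algebraic.

The Hermite–Lindemann theorem states that $e^z$ is transcendental for every nonzero algebraic $z$ (Baker, 1975, Chapter 1). Since $p(0)$ and $p(1)$ are algebraic, both must vanish. By (2), the polynomial $P=(\Phi_{\mathbf c}-\lambda)p$ then satisfies

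$$P'-zP=(\Phi_{\mathbf c}-\lambda)f=0,$$

so $P=0$. As $\lambda$ is simple, $f$ is a multiple of $p$ and vanishes at both endpoints. This contradicts $\omega\ne0$. ∎

**Proof of Corollary 3.** Let $J$ denote linear interpolation. It is bounded on $H^1$ uniformly in $N$. Standard interpolation bounds and (4) give, for $i=1,2$,

$$\|(J-I)f\|\le CN^{-i}\|f\|_i,\qquad\|(J-I)f\|_B^2\le CN^{1-2i}\|f\|_i^2 .$$

Also $E\|(J-I)\varepsilon_t\|^2\le C/N$. Since the modes lie in $H^2$,

$$\sum_tE\|JX_t-X_t\|^2\le C(T/N+w_1/N^4)=O(1).$$

By the Cauchy–Schwarz inequality, the conclusions of Lemma 2 remain true with $JX_t$ in place of $X_t$.

Next write

$$JX_{t+1}-\Phi JX_t=J\varepsilon_{t+1}+R_t,\qquad R_t=(J-I)\Phi X_t-\Phi(JX_t-X_t).$$

We have $\sum_tE\|R_t\|_B^2\le C(T/N+w_1/N^3)=O(1)$. The contribution of $R_t$ to $D_T(\phi)$ is at most $(\sum_t\|R_t\|_B^2)^{1/2}$.

Because $J$ is uniformly bounded on $H^1$, the noise $J\varepsilon_t$ satisfies the covariance bound used in Lemma 3. Hence $D_T(\phi)=O_p(1)$ for the interpolated data. The proof of Theorem 2 uses the data only through this fact and Lemma 2, so it applies unchanged. ∎
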